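# Uniform Rates and Leading Bias of Gaussian Variational Approximation for a Poisson Mixed Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing rates for Gaussian variational approximation in the simple Poisson mixed model hold the random intercept variance $\sigma^2$ fixed and positive, and let both the number of groups $m$ and the group size $n$ diverge. We give rates that need only $m\to\infty$, and that hold uniformly in $n\ge1$ and in $\sigma^2$ on a bounded interval containing zero. The predictor is assumed to have a finite moment generating function, and the search region is compact. Beyond sampling error, the intercept and variance estimators have error of order $\sigma^4/(1+n\sigma^2)^2$, and the slope estimator has error of order $\sigma^6/(1+n\sigma^2)^4$. When $\min(\sigma^2,n^{-1})\to0$ we find the leading constants and the limiting distribution, and show that the rates are exact, in the case of the slope provided that it is nonzero. For fixed $\sigma^2>0$ the slope estimator converges at rate $(mn)^{-1/2}+n^{-4}$.

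*Key words and phrases:* Asymptotic bias, boundary asymptotics, generalized linear mixed models, longitudinal data analysis, variational approximation.

## 1. Introduction

Gaussian variational approximation replaces the integrals in a mixed model likelihood by lower bounds that are easy to compute (Ormerod and Wand (2012)). The resulting estimating equations are in general biased, and the size of this bias decides when the method can stand in for maximum likelihood.

Hall, Ormerod and Wand (2011) studied the question for a Poisson model with one predictor and a random intercept. With $m$ groups of size $n$, and $m$ at most polynomial in $n$, they proved consistency at rate $m^{-1/2}+n^{-1}$. Hall, Pham, Wand and Wang (2011), assuming also that $n/m\to0$, obtained normal approximations. Their remainders are $o_p(m^{-1/2}+n^{-1})$ for the intercept and variance, and $o_p\{(mn)^{-1/2}+n^{-2}\}$ for the slope. These are the sharpest published results for the model that we know of. Both papers take the variance $\sigma^2$ to be fixed and positive and require $n\to\infty$, and neither identifies the order of the bias.

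Several other contributions are close to ours. Westling and McCormick (2019) treat variational estimators as M-estimators centred at a pseudo-true value, a viewpoint that we adopt. Katsevich and Rigollet (2024) show that, for a single smooth posterior of fixed dimension, the Gaussian variational mean and covariance have error $O(n^{-2})$. The cancellation of low-order Hermite terms on which their proof rests is also the starting point of our Theorem 1. For the Laplace approximation in a binomial model, Ogden (2017) proved first-order validity when $m=o(n^4)$, and observed that the error in the score peaks at variances of order $n^{-1}$. Asymptotic theory for exact maximum likelihood with $m,n\to\infty$ is given by Jiang, Wand and Bhaskaran (2022) and Gao, Mo and Lyu (2026).

Here we let $n$ and $\sigma^2$ depend on $m$ in any way, subject to $\sigma^2$ being bounded. We retain the moment condition of Hall, Ormerod and Wand (2011) and a compact search region. The accuracy of the approximation turns out to be governed by $\min(\sigma^2,n^{-1})$. When this quantity tends to zero, one set of formulae gives the leading bias for large groups, for groups of fixed size with small variance, and throughout the transition between them.

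For fixed $\sigma^2>0$ the intercept and variance have bias of order $n^{-2}$, as the work of Katsevich and Rigollet would suggest, but a nonzero slope has bias of order only $n^{-4}$. The fixed-variance picture is not uniform. The variance estimator has negligible bias at each fixed $\sigma^2>0$ when $m=o(n^4)$, whereas at $\sigma^2$ of order $n^{-1}$ it needs $m=o(n^2)$.

Section 2 sets out the model and the estimators. The results are stated in Section 3 and proved in Section 4, and Section 5 describes their limits.

## 2. Simple Poisson Mixed Model

We observe $(X_{ij},Y_{ij})$ for $1\le i\le m$ and $1\le j\le n$. Given the predictors and independent $N(0,\sigma^2)$ variables $U_i$, the $Y_{ij}$ are independent and Poisson with means $\exp(\beta_0+\beta_1X_{ij}+U_i)$. The symbols $\beta_0,\beta_1,\sigma^2$ always denote true values, and $b_0,b,s$ denote the corresponding arguments of a likelihood. Put

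$$Y_{i\bullet}=\sum_jY_{ij},\qquad B_i(b)=\sum_je^{bX_{ij}},\qquad a_i=b_0+\log B_i(b),$$

$$G_i(b)=b\sum_jX_{ij}Y_{ij}-Y_{i\bullet}\log B_i(b).$$

The function $G_i$ is the multinomial log-likelihood given the group total, as in Hausman, Hall and Griliches (1984). Apart from a term involving only the data, the log-likelihood and its optimized Gaussian lower bound are

$$\ell=\sum_i\{G_i(b)+L(Y_{i\bullet},a_i,s)\},\qquad \underline\ell=\sum_i\{G_i(b)+F(Y_{i\bullet},a_i,s)\},$$

where, for $s>0$,

$$L(y,a,s)=\log\int\exp\Big\{y(a+u)-e^{a+u}-\frac{u^2}{2s}\Big\}\frac{du}{(2\pi s)^{1/2}},$$

$$F(y,a,s)=\max_{\mu\in\mathbb R,\ \lambda>0}\Big\{y(a+\mu)-e^{a+\mu+\lambda/2}-\frac{\mu^2+\lambda}{2s}+\frac12\log\frac\lambda s+\frac12\Big\}.$$

The last maximand is strictly concave. Its stationarity equations, which appear in another form in Theorem 2 of Hall, Ormerod and Wand (2011), give

$$\mu=sR,\qquad\lambda=s(1-\rho),\qquad\text{where}\quad R=y-w,\quad Q=\frac w{1+sw},\quad\rho=sQ,$$

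and $w=e^{a+\mu+\lambda/2}$ is the unique positive solution of

$$\log w=a+s(y-w)+\frac{s}{2(1+sw)}.\tag{2.1}$$

Hence $F=y\log w-w-\frac12\{y\lambda+sR^2+\log(1+sw)-\rho\}$. This expression is smooth on $s\ge0$, and at $s=0$ it equals $L(y,a,0)=ya-e^a$. With subscripts denoting partial derivatives, the envelope theorem gives

$$F_a=R,\qquad F_s=\tfrac12(R^2-Q).\tag{2.2}$$

The estimator $(\hat\beta_0,\hat\beta_1,\hat\sigma^2)$ is any measurable maximizer of $\underline\ell$ over

$$\Theta=[-C_1,C_1]^2\times[0,C_1],$$

where $C_1$ is a constant.

## 3. Theoretical Results

We begin with a deterministic statement about one group. From it we obtain the bias of the estimators, then their fluctuations, and finally their rates of convergence.

### 3.1. The gap between the log-likelihood and its lower bound

**Theorem 1.** *Let $K=L-F$. Uniformly in $y\ge0$, $a\in\mathbb R$ and $0<s\le C_1$,*

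$$K_a=\tfrac1{12}s\rho^2(1-\rho)^2\{2-3\rho+O(\lambda)\},$$

$$K_s=\tfrac1{12}\rho^2(1-\rho)^2\{3+(2-3\rho)\mu+O(\lambda+\lambda|\mu|)\}.$$

The factor $\rho^2(1-\rho)^2$ is small both when the data dominate the distribution of the random effect and when they carry little information about it. The remainders keep this factor, which is what permits uniform conclusions.

### 3.2. Bias of the estimators

All limits are taken as $m\to\infty$. We use the following conditions:

- (A1) the $X_{ij}$ and $U_i$ are mutually independent, and each $X_{ij}$ is distributed as a fixed nondegenerate random variable $X$;
- (A2) $\phi(t)=E(e^{tX})$ is finite for every real $t$;
- (A3) $\beta_0$ and $\beta_1$ are fixed, while $n\ge1$ and $\sigma^2\ge0$ are any functions of $m$ for which $\max(|\beta_0|,|\beta_1|,\sup_m\sigma^2)<C_1$;
- (A4) $\min(\sigma^2,n^{-1})\to0$.

Let $\kappa=E(Y_{ij})=e^{\beta_0+\sigma^2/2}\phi(\beta_1)$, and define

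$$\omega=\frac1{1+n\kappa\sigma^2},\qquad\delta=\omega\sigma^2,\qquad v=\sigma^2+\frac1{n\kappa}.$$

Then $\delta\asymp\min(\sigma^2,n^{-1})$. Let $\gamma=\phi'/\phi$, whose derivative is positive by (A1), and put

$$\Gamma=\gamma'(\beta_1),\qquad\tau=\frac{\phi(2\beta_1)}{\phi(\beta_1)^2}\{\gamma(2\beta_1)-\gamma(\beta_1)\},\qquad\chi=1+\frac1n\Big\{\frac{\phi(2\beta_1)}{\phi(\beta_1)^2}-1\Big\}.$$

**Theorem 2.** *Assume (A1)–(A4). For all large $m$, the equation $E(\nabla\underline\ell)=0$ has a solution $(\beta_0^*,\beta_1^*,s^*)\in\Theta$ such that*

$$\beta_0^*-\beta_0=\Big\{\frac{1+2\omega}{12}\,e^{3\sigma^2}+o(1)\Big\}\delta^2,\tag{3.1}$$

$$\beta_1^*-\beta_1=-\Big[\frac{\kappa\tau}{6\Gamma}\{1-3\omega(1-\omega)\}e^{3\sigma^2}+o(1)\Big]\omega\delta^3,\tag{3.2}$$

$$s^*-\sigma^2=-\Big\{\frac{3+2\sigma^2}{6}\,e^{3\sigma^2}+o(1)\Big\}\delta^2.\tag{3.3}$$

The number $\tau$ has the sign of $\beta_1$, and $1-3\omega(1-\omega)\ge1/4$. Thus, whenever (A4) holds with $\sigma^2>0$, the approximation raises the intercept, lowers the variance, and pulls a nonzero slope towards zero.

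### 3.3. Limiting distribution

**Theorem 3.** *Assume (A1)–(A4). There are random variables $N_0,N_1,N_2$, converging jointly in distribution to independent standard normal variables, such that with probability tending to one*

$$\hat\beta_1=\beta_1^*+(mn\kappa\Gamma)^{-1/2}N_1,$$

$$\hat\sigma^2=\max\big[0,\ s^*+\{2/(m\chi)\}^{1/2}vN_2\big],$$

$$\hat\beta_0=\beta_0^*+(v/m)^{1/2}N_0-\gamma(\beta_1)(\hat\beta_1-\beta_1^*)-\tfrac12\omega(\hat\sigma^2-s^*).$$

The proof also shows that the coefficients of the $N_k$ are, to first order, those given by the inverse Fisher information of the exact likelihood.

### 3.4. Uniform rates of convergence

Our main result does not need (A4) for its upper bounds.

**Theorem 4.** *If (A1)–(A3) hold then*

$$\hat\beta_0-\beta_0=O_p\Big\{\Big(\frac{\sigma^2+n^{-1}}m\Big)^{1/2}+\frac{\sigma^4}{(1+n\sigma^2)^2}\Big\},$$

$$\hat\beta_1-\beta_1=O_p\Big\{\frac1{(mn)^{1/2}}+\frac{\sigma^6}{(1+n\sigma^2)^4}\Big\},$$

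$$\hat\sigma^2-\sigma^2=O_p\Big\{\frac{\sigma^2+n^{-1}}{m^{1/2}}+\frac{\sigma^4}{(1+n\sigma^2)^2}\Big\}.$$

*If (A4) also holds, then $O_p$ cannot be replaced by $o_p$ in the first or third statement, nor in the second when $\beta_1\ne0$.*

Since the sequences in (A3) are arbitrary, these bounds are uniform in $n$ and $\sigma^2$. For fixed $\sigma^2>C_1^{-1}$ and $n\to\infty$, our estimator coincides, with probability tending to one, with that of Hall, Ormerod and Wand (2011), who search only over $s\ge C_1^{-1}$. Their rate then improves to $m^{-1/2}+n^{-2}$ for the intercept and variance, and to $(mn)^{-1/2}+n^{-4}$ for the slope, with no relation required between $m$ and $n$. For fixed $n$, which includes matched pairs, the rates are $m^{-1/2}+\sigma^4$ and $m^{-1/2}+\sigma^6$.

Theorems 2 and 3 also determine when the normal approximation is correctly centred. Put

$$\varsigma_0^2=\frac1m\Big\{v+\frac{\gamma(\beta_1)^2}{n\kappa\Gamma}+\frac1{2\chi n^2\kappa^2}\Big\},\qquad\varsigma_1^2=\frac1{mn\kappa\Gamma},\qquad\varsigma_2^2=\frac{2v^2}{m\chi}.$$

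**Corollary.** *Assume (A1)–(A4), $\beta_1\neq0$ and $m^{1/2}n\sigma^2\to\infty$. Then $(\hat\beta_0-\beta_0)/\varsigma_0$, $(\hat\beta_1-\beta_1)/\varsigma_1$ and $(\hat\sigma^2-\sigma^2)/\varsigma_2$ are asymptotically standard normal if and only if, respectively,*

$$\frac{mn\sigma^8}{(1+n\sigma^2)^5}\to0,\qquad\frac{mn\sigma^{12}}{(1+n\sigma^2)^8}\to0,\qquad\frac{mn^2\sigma^8}{(1+n\sigma^2)^6}\to0.$$

The table gives three special cases. For given $n$, its middle row is the least favourable order of $\sigma^2$.

| Regime | Intercept | Slope | Variance |
|---|---|---|---|
| $\sigma^2>0$ fixed, $n\to\infty$ | $m=o(n^4)$ | $m=o(n^7)$ | $m=o(n^4)$ |
| $\sigma^2\asymp n^{-1}$, $n\to\infty$ | $m=o(n^3)$ | $m=o(n^5)$ | $m=o(n^2)$ |
| $n$ fixed, $\sigma^2\to0$ | $m\sigma^8\to0$ | $m\sigma^{12}\to0$ | $m\sigma^8\to0$ |

By comparison, the remainders of Hall, Pham, Wand and Wang (2011) cover the first row up to $m=O(n^2)$ for the intercept and variance, and up to $m=O(n^3)$ for the slope.

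## 4. Proofs

Theorem 1 is proved in Section 4.1. Section 4.2 collects bounds for a single group and two lemmas. Section 4.3 uses them to solve the expected estimating equations, which gives Theorem 2. Section 4.4 locates the global maximizer and proves Theorem 3, and Section 4.5 deduces the remaining statements. The letter $C$ denotes a positive constant whose value may change, and $N$ denotes a standard normal variable.

### 4.1. Proof of Theorem 1

Put

$$D=1+sw+\tfrac12\rho\lambda,\qquad T=R+\tfrac12(1-\rho)^2,\qquad P=\frac wD=\frac{Q}{1+\frac12\rho(1-\rho)\lambda}.$$

Differentiation of (2.1) gives

$$\partial_a\log w=1/D,\qquad\partial_y\log w=s/D,\qquad\partial_s\log w=T/D.\tag{4.1}$$

In the integral defining $L$, set $u=\mu+tx$ with $t=\lambda^{1/2}$. Since $y-\mu/s=w$ and $w\lambda=1-\lambda/s=\rho$, the logarithm of the integrand divided by the $N(\mu,\lambda)$ density is a constant minus $\rho\,\Omega_t(x)$, where

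$$\Omega_t(x)=\frac{e^{tx-t^2/2}-1-tx}{t^2}-\frac{x^2-1}2=(x-t/2)^2\int_0^1(1-r)e^{rt(x-t/2)}\,dr-\frac{x^2}2.$$

As $E\,\Omega_t(N)=0$, the constant is $F$. Therefore

$$K=k(\rho,\lambda)\equiv\log E\exp\{-\rho\,\Omega_t(N)\}.$$

Consider this expression for $0\le\rho\le1$ and $t^2\le C_1$, allowing $t$ to be negative. The integral $\int_0^1(1-r)e^{rz}dr$ is at least $1/2$ for $z\ge0$, and at least $\{C(1+|z|)\}^{-1}$ for $z<0$. Hence $x^2/2+\rho\,\Omega_t(x)$ is at least $x^2/4-C$ when $tx\ge0$, and at least $|x|/C-C$ for all $x$. Each $t$-derivative of $\Omega_t(x)$ is bounded by $C(1+|x|)^Ce^{\max(tx,0)}$. By dominated convergence, $k$ is infinitely differentiable in $(\rho,t)$ on this compact set. It is even in $t$ because $\Omega_{-t}(-x)=\Omega_t(x)$.

Now $k_{\rho\rho}$ is the variance of $\Omega_t$ under the normal law tilted by $e^{-\rho\Omega_t}$. Also $\Omega_t(x)/t\to(x^3-3x)/6$ as $t\to0$, and this limit has variance $1/6$ under the normal law. Smoothness and evenness give, uniformly in $\rho$,

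$$k_{\rho\rho}=\lambda/6+O(\lambda^2),\qquad\lambda\,\partial_\lambda k_{\rho\rho}=\lambda/6+O(\lambda^2).$$

Both $k$ and $k_\rho$ vanish at $\rho=0$. Integrating in $\rho$, we obtain

$$\rho k_\rho=\rho^2\lambda\{\tfrac16+O(\lambda)\},\qquad\lambda k_\lambda=\rho^2\lambda\{\tfrac1{12}+O(\lambda)\}.$$

We have $d\log\rho=(1-\rho)\,d\log(sw)$ and $d\log\lambda=d\log s-\rho\,d\log(sw)$. Let

$$k_*=(1-\rho)\rho k_\rho-\rho\lambda k_\lambda=\tfrac1{12}\rho^2\lambda\{2-3\rho+O(\lambda)\}.$$

Then (4.1) gives

$$K_a=k_*/D,\qquad sK_s=(1-\rho)(\rho k_\rho+\lambda k_\lambda)+k_*sT/D.$$

The theorem follows on inserting $1/D=(1-\rho)\{1+O(\lambda)\}$, $sT=\mu+O(\lambda)$ and $\lambda=s(1-\rho)$.

### 4.2. Preliminary results

We assume (A1)–(A4) until Section 4.5. Every subsequence of values of $m$ has a further subsequence of one of three kinds:

- Case I: $n$ is constant and $\sigma\to0$;
- Case II: $n\to\infty$ and $\sigma\to0$;
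- Case III: $n\to\infty$ and $\sigma$ has a positive limit.

It is therefore enough to verify each limiting statement in these cases. Put $q=1/v$, $\bar\rho=1-\omega$ and $\epsilon=q\delta^2$. We shall often use

$$\bar\rho=\sigma^2q=n\kappa\delta,\qquad q\delta=\bar\rho\omega,\qquad\epsilon=\bar\rho\omega\delta,\qquad C^{-1}\le q\le n\kappa.$$

#### 4.2.1. Moment bounds

We drop the group index and write $Y=Y_{i\bullet}$. A quantity is said to be $O^*(r)$ on a set of parameter values if its modulus is at most $rW$ throughout the set. Here $r$ is nonrandom and may depend on the parameter value. The variable $W$ is a function of the group's random variables alone, and each of its moments is bounded in $m$.

This notation is compatible with products and with conditional expectation. The average over groups of an $O^*(r)$ quantity is at most $r$ times an $O_p(1)$ variable that does not depend on the parameter. We write $E_X$ for expectation given the group's predictors.

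Let $A(b)=B(b)/\{n\phi(b)\}$ and $\zeta(b)=A'(b)/A(b)$. The function $A-1$ and its derivatives are averages of independent centred variables having all moments. Apply the Marcinkiewicz–Zygmund inequality and the bound $\sup|h|\le|h(0)|+\int|h'|$. Also, by Jensen's inequality, $B(b)/n\ge\exp(-C_1|n^{-1}\sum_jX_{j}|)$. Thus, on $|b|\le C_1$,

$$A,\ 1/A=O^*(1),\qquad A-1,\ \log A,\ \zeta,\ \zeta',\ \zeta''=O^*(n^{-1/2}).\tag{4.2}$$

At $b=\beta_1$, direct calculation gives

$$EA=1,\qquad EA'=EA''=0,\qquad EA^2=\chi,\qquad E(AA')=\tau/n.\tag{4.3}$$

Let $M=e^{\beta_0}B(\beta_1)$ and $\Lambda=Me^U$, so that $Y$ is conditionally Poisson with mean $\Lambda$. Put $Y^+=\max(Y,1)$. Standard Poisson moment bounds, including $E\{(Y^+)^{-k}\mid\Lambda\}\le C_k\Lambda^{-k}$, show that $\Lambda/n$, $Y^+/n$ and their reciprocals are $O^*(1)$, and that

$$Y-\Lambda=O^*(n^{1/2}),\qquad\Lambda-n\kappa=O^*(nv^{1/2}).$$

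Consequently

$$\xi\equiv\log(Y^+/M)=U+(n\kappa)^{-1/2}\frac{Y-\Lambda}{\Lambda^{1/2}}+O^*(n^{-1/2}v^{1/2}).$$

So $\xi=O^*(v^{1/2})$. If $n\to\infty$, then $(Y-\Lambda)/\Lambda^{1/2}$ is asymptotically standard normal conditionally on $U$, and hence $v^{-1/2}\xi\to N$ in distribution.

Equation (2.1) implies that

$$\min(Y^+,e^{a-s})\le w\le\max(Y,e^{a+s/2}).$$

Indeed, $w\ge Y$ forces $\log w\le a+s/2$, while $w<Y^+$ forces $\log w\ge a-s$. Put $v_s=s+(n\kappa)^{-1}$. On $\Theta$ we then have

$$w/n,\ n/w=O^*(1),\qquad\lambda=O^*(n^{-1}),\qquad Q=O^*(v_s^{-1}).$$

Choose $\tilde w$ between $w$ and $Y^+$ so that $\log(Y^+/w)=(Y^+-w)/\tilde w$. By (2.1),

$$(s+1/\tilde w)R=\log Y^+-a-\lambda/2-(Y^+-Y)/\tilde w.$$

Define $c=b_0+\log\phi(b)-\beta_0-\log\phi(\beta_1)$. Using (4.2) we obtain, on $\Theta$,

$$(s+1/\tilde w)R=\xi-c+O^*(n^{-1/2}|b-\beta_1|+n^{-1}).\tag{4.4}$$

Let $\Theta_C$ be the part of $\Theta$ on which $v+c^2\le Cv_s$. There, (4.4) gives $R=O^*(v_s^{-1/2})$, which is $O^*(n^{1/2})$. Thus $w$ and $\tilde w$ are within $O^*(n^{1/2})$ of $\Lambda$. Their reciprocals therefore differ from $(n\kappa)^{-1}$ by $O^*(v^{1/2}/n)$, which is $O^*(v_sn^{-1/2})$. It follows that, on $\Theta_C$,

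$$v_sQ=1+O^*(n^{-1/2}),\qquad v_sR=\xi-c+O^*\{v_s^{1/2}(|b-\beta_1|+n^{-1/2})\}.\tag{4.5}$$

#### 4.2.2. Conditional expectations at the true parameter

In this subsection the parameter takes its true value and $\sigma>0$. Write $\dot h(x)=xh'(x)$. Say that a function $h$ on $(0,\infty)$, possibly depending on $m$, has *size* $r$ if for each $k\ge0$ there is a $C$ such that

$$|(x\,d/dx)^kh(x)|\le Cr(x/n+n/x)^C.$$

Sizes multiply, and a function of size $r$ is $O^*(r)$ at $w$, at $\Lambda$, and between them.

Regard $\rho$, $1-\rho$, $\lambda$, $Q$ and $P$ as functions of $w$. Since $\dot\rho=\rho(1-\rho)$, they have sizes $\bar\rho$, $\omega$, $\delta$, $q$ and $q$, respectively, and $P-Q$ has size $q\delta$. Also $\mu=\sigma^2R=O^*(\sigma)$. Theorem 1 therefore gives

$$K_a=O^*(\bar\rho\epsilon),\qquad K_s=O^*(q\epsilon).\tag{4.6}$$

The variable $\log(\Lambda/w)=U-\mu-\lambda/2$ is $O^*(\sigma)$. It is also $O^*(n^{-1/2})$, because $w-\Lambda=O^*(n^{1/2})$. Hence

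$$\log(\Lambda/w),\ U-\mu=O^*(\delta^{1/2}).\tag{4.7}$$

Finally, let $\mathcal D$ denote the group's data. The two ways of differentiating $L$ under the integral give

$$R+K_a=L_a=\sigma^{-2}E(U\mid\mathcal D)=Y-E(\Lambda\mid\mathcal D).\tag{4.8}$$

**Lemma 1.** *If $h$ has size $r$ then*

$$E_Xh(w)=E_Xh(\Lambda)+O^*(\delta r),\qquad E_X\{Rh(w)\}=E_X\{\rho(\Lambda)\dot h(\Lambda)\}+O^*(\delta\bar\rho r).$$

*Proof.* By (4.7), $h(\Lambda)=h(w)+\dot h(w)\log(\Lambda/w)+O^*(\delta r)$. By (4.8),

$$E\{\log(\Lambda/w)\mid\mathcal D\}=\sigma^2K_a-\lambda/2=O^*(\delta).$$

This proves the first statement.

For the second, write $w(y)$ for the solution of (2.1), so that $w=w(Y)$. Formula (4.8) and the Poisson identity used by Chen (1975) give

$$E_X\{L_ah(w)\}=E_X\{(Y-\Lambda)h(w)\}=E_X\big[\Lambda\{h(w(Y+1))-h(w(Y))\}\big].$$

By (4.1), $\partial_y\log w=\sigma^2/D$. This is bounded, and differs from $\lambda$ by a function of size $\delta^2$. The increment in braces is therefore $\lambda\dot h(w)+O^*(\delta^2r)$.

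Now $\Lambda\delta^2=O^*(\bar\rho\delta)$, $E(\Lambda\mid\mathcal D)=w-K_a$ and $w\lambda=\rho$. Using (4.6) and $\epsilon\le\delta$, we find that

$$E_X\{Rh(w)\}=E_X\{\rho(w)\dot h(w)\}+O^*(\delta\bar\rho r).$$

Apply the first statement to $\rho\dot h$, which has size $\bar\rho r$. ∎

#### 4.2.3. The score and the Hessian

We change to the coordinates $\theta=(\eta,b,s)$, where

$$\eta=b_0+\log\phi(b)+\tfrac12\omega s.$$

The number $\omega$ is computed from the true parameter and is held fixed. Then $a=\eta+\log n+\log A(b)-\omega s/2$. Let $\theta^0=(\eta^0,\beta_1,\sigma^2)$ be the true value, let $f(\theta)=G(b)+F(Y,a,s)$, and put $S=T-\omega/2$.

From (2.2) and (4.1),

$$F_{aa}=-P,\qquad F_{as}=-PT,\qquad F_{ss}=\tfrac12Q^2-PT^2.$$

Since $G''(b)=-Y\{\gamma'(b)+\zeta'(b)\}$, it follows that

$$f_\eta=R,\qquad f_b=G'+\zeta R,\qquad f_s=\tfrac12(R^2-Q-\omega R),$$

$$f_{\eta\eta}=-P,\qquad f_{\eta b}=-P\zeta,\qquad f_{\eta s}=-PS,\qquad f_{bs}=-PS\zeta,$$

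$$f_{bb}=-Y\gamma'(b)-w\zeta'-P\zeta^2,\qquad f_{ss}=\tfrac12Q^2-PS^2.$$

Define the convex sets

$$\mathcal N_\nu=\{\theta:\ |\eta-\eta^0|\le\nu v^{1/2},\ |b-\beta_1|\le\nu,\ |s-\sigma^2|\le\nu v,\ s\ge0\}.$$

We consider only $\nu\le\nu_0$, where $\nu_0\le1/2$ is fixed and so small that $\mathcal N_{\nu_0}$ meets no face of $\Theta$ except possibly $s=0$. Then $\mathcal N_\nu$ lies in some $\Theta_C$, and $v_s\asymp v$ on it. In particular $P,Q=O^*(q)$ and $R,T=O^*(q^{1/2})$ there.

Formula (4.1) gives $Q_a=(1-\rho)^2P$ and $Q_s=-Q^2+(1-\rho)^2PT$. On $\mathcal N_\nu$ it follows that $\rho_a=O^*(1)$ and $\rho_s=O^*(q)$, and that both first derivatives of $\rho(1-\rho)\lambda$ are $O^*(1)$. Therefore

$$P_a,\ T_a=O^*(q),\qquad P_s=-PQ+O^*(q^{3/2}),\qquad T_s=-PT+O^*(q).$$

Together with (4.5), these relations give, on $\mathcal N_\nu$,

$$\partial_a^j\partial_s^kF=O^*(q^{j/2+k})\quad(1\le j+k\le3),\qquad F_{ass}=2v_s^{-2}R+O^*(q^2).\tag{4.9}$$

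Let

$$J=\operatorname{diag}\{v^{1/2},\ (n\kappa\Gamma)^{-1/2},\ (2/\chi)^{1/2}v\},\qquad Z=J\nabla f,\qquad H=J(\nabla^2f)J.$$

**Lemma 2.**

(a) *$Z(\theta^0)$ and $H(\theta^0)$ are $O^*(1)$, and $H(\theta)-H(\theta^0)=O^*(\nu)$ on $\mathcal N_\nu$, uniformly in $\nu\le\nu_0$.*

(b) *$E\{Z(\theta^0)Z(\theta^0)^{\mathrm T}\}\to I$ and $EH(\theta^0)\to-I$.*

(c) *$EZ(\theta^0)=O(\epsilon)$.*

*Proof.* We have

$$G'(\beta_1)=\sum_j\{X_j-\gamma(\beta_1)\}\{Y_j-E(Y_j\mid X_j,U)\}-\zeta(\beta_1)(Y-\Lambda)=O^*(n^{1/2}).$$

By (4.2), (4.9) and $n^{-1}\le Cv$, each entry of $H$ is $O^*(1)$ on $\mathcal N_{\nu_0}$, and it remains so after any one of $v^{1/2}\partial_\eta$, $\partial_b$ and $v\partial_s$ is applied. This proves (a). In particular, the variables in (b) are uniformly integrable.

For (b), evaluate everything at $\theta^0$. Given $Y$ and the predictors, $G'$ has mean zero and variance $Y(\Gamma+\zeta')$.

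Suppose first that $n\to\infty$. Then $v^{1/2}\omega\to0$, and (4.5) shows that $(v^{1/2}R,v^{1/2}S,vQ,vP)\to(N,N,1,1)$ in distribution. So $(Z_1,Z_3)\to(N,(N^2-1)/\sqrt2)$ and $(H_{11},H_{13},H_{33})\to(-1,-\sqrt2N,1-2N^2)$. Moreover, $H_{12}$, $H_{23}$, $H_{22}+Y/(n\kappa)$ and $Z_2-(n\kappa\Gamma)^{-1/2}G'$ are $O^*(n^{-1/2})$. This gives (b).

In Case I, the expectations in (b) converge to their values at $\sigma=0$. There $\omega=1$, $w=P=Q=M$ and $R=S=Y-M$. Given the predictors, $f_s=\{(Y-M)^2-Y\}/2$ has mean zero and variance $M^2/2$, and is uncorrelated with $Y$. By (4.3),

$$E(M\zeta)=E\{M(\zeta^2+\zeta')\}=0.\tag{4.10}$$

Hence $E(\nabla f\nabla f^{\mathrm T})$ and $-E\nabla^2f$ both equal $\operatorname{diag}\{n\kappa,\ n\kappa\Gamma,\ (n\kappa)^2\chi/2\}=J^{-2}$.

For (c), suppose that $\sigma>0$. The standardized score of the exact likelihood is

$$Z(\theta^0)+J(K_a,\ \zeta K_a,\ K_s-\omega K_a/2)^{\mathrm T}.\tag{4.11}$$

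It has mean zero, and its second term is $O^*(\epsilon)$ by (4.6). If $\sigma=0$, the preceding paragraph shows that $EZ(\theta^0)=0$. ∎

Part (b) and (4.11) justify the remark about Fisher information that follows Theorem 3.

### 4.3. Proof of Theorem 2

If $\sigma=0$, the true parameter solves the expected equations and there is nothing more to prove. We therefore assume that $\sigma>0$.

#### 4.3.1. Existence of the solution and bias of the variance

By Lemma 2, for a small fixed $\nu$ and all large $m$, we have $EH\le-I/2$ on $\mathcal N_\nu$. Let $\theta^*$ maximize $Ef$ over $\mathcal N_\nu$, and write $\theta^*-\theta^0=(\Delta_0,\Delta_1,\Delta_2)$. Strong concavity and Lemma 2(c) give $J^{-1}(\theta^*-\theta^0)=O(\epsilon)$. In particular,

$$d\equiv|\Delta_0|+n^{-1/2}|\Delta_1|=O(v^{1/2}\epsilon),\qquad\Delta_1=O(n^{-1/2}\epsilon),\qquad\Delta_2=O(\delta^2).\tag{4.12}$$

Since $\epsilon\to0$ and $\delta^2=o(\sigma^2)$, the point $\theta^*$ is interior to $\mathcal N_\nu$. Thus $E\nabla f(\theta^*)=0$.

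On the segment from $\theta^0$ to $\theta^*$ we have $EH=-I+o(1)$. The third component of the equation, together with (4.6) and (4.11), gives

$$\Delta_2=-\frac{2v^2}\chi E(K_s)+o(\delta^2).$$

By Theorem 1 and (4.7), with $\rho$ evaluated at $\Lambda$,

$$E(K_s)=\tfrac1{12}E\big[\rho^2(1-\rho)^2\{3+(2-3\rho)U\}\big]+o(\bar\rho^2\omega^2).$$

In Cases I and II, $U\to0$ and $\rho(1-\rho)/(\bar\rho\omega)-A(\beta_1)\to0$ in probability. In Case III, $\rho\to1$ and $(1-\rho)/\omega-e^{\sigma^2/2-U}\to0$ in probability, and

$$E\{e^{\sigma^2-2U}(3-U)\}=(3+2\sigma^2)e^{3\sigma^2}.$$

All these variables are $O^*(1)$. So in each case

$$E(K_s)=\{\tfrac1{12}\chi(3+2\sigma^2)e^{3\sigma^2}+o(1)\}\bar\rho^2\omega^2.$$

As $v\bar\rho\omega=\delta$, this proves (3.3).

#### 4.3.2. The equations for the intercept and slope

Let $g=E_XR(\theta^*)$. Unless another argument is shown, $A$, $\zeta$ and $\zeta'$ are now evaluated at $\beta_1$. Expand $R$ along the segment from $\theta^0$ to $\theta^*$. The first derivative at $\theta^0$ is

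$$-P(\Delta_0+\zeta\Delta_1)-PS\Delta_2.$$

At a general point of the segment the second derivative is

$$F_{aaa}a_1^2+2F_{aas}a_1\Delta_2+F_{aa}\zeta'(b)\Delta_1^2+F_{ass}\Delta_2^2,$$

where $a_1=\Delta_0+\zeta(b)\Delta_1-\omega\Delta_2/2=O^*(d+\delta^2)$. By (4.9) and (4.12), the first three terms are $O^*(\epsilon qd+\epsilon^2)$.

For the fourth term, Lemma 2(a) shows that $R-R(\theta^0)=O^*(q^{1/2}\epsilon)$ on the segment, and $q^{1/2}\epsilon\to0$. Also $E_XR(\theta^0)=-E_XK_a$. Hence $E_XR=O^*(1)$ on the segment. The second part of (4.9) now gives $E_X(F_{ass})\Delta_2^2=O^*(\epsilon^2)$.

We apply Theorem 1 and Lemma 1 to the terms of order zero and one. At $\theta^0$ we have $S=R+(\bar\rho-2\rho+\rho^2)/2$ and $\dot Q=Q(1-\rho)$. Therefore, with the functions on the right evaluated at $\Lambda$,

$$E_XK_a=\tfrac1{12}\sigma^2E_X\{\rho^2(1-\rho)^2(2-3\rho)\}+O^*(\delta\bar\rho\epsilon),$$

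$$E_XP=E_XQ+O^*(\delta q),$$

$$E_X(PS)=\tfrac12E_X\{Q(\bar\rho-\rho^2)\}+O^*(\delta\bar\rho q).$$

Define the nonrandom function

$$\psi=\tfrac1{12}\sigma^2\rho^2(1-\rho)^2(2-3\rho)+Q\Delta_0+\tfrac12Q(\bar\rho-\rho^2)\Delta_2.$$

Its first and third terms have size $\bar\rho\epsilon$. Since $\epsilon\le\bar\rho\delta$, we have shown that

$$g=-E_X\psi(\Lambda)-\zeta\Delta_1E_XQ(\Lambda)+O^*(\delta qd+\delta\bar\rho\epsilon).\tag{4.13}$$

The equation $Ef_\eta(\theta^*)=0$ states that $Eg=0$. For the slope, note that $EG'(\beta_1)=0$, so

$$EG'(\beta_1^*)=-\{n\kappa\Gamma+E(Y\zeta')\}\Delta_1+O(n\Delta_1^2).$$

Also $\zeta(\beta_1^*)-\zeta=O^*(n^{-1/2}|\Delta_1|)$ and $g=O^*(q^{1/2}\epsilon)$. The two equations are therefore

$$Eg=0,\qquad\{n\kappa\Gamma+E(Y\zeta')+o(n)\}\Delta_1=E(\zeta g).\tag{4.14}$$

#### 4.3.3. Groups of fixed size

In Case I, put $\Sigma=\sigma^6+|\Delta_0|+|\Delta_1|$. Using $\rho(x)=\sigma^2x+O(\sigma^4x^2)$ and $\Delta_2=O(\sigma^4)$, we reduce (4.13) to

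$$g=-\tfrac16\sigma^6M^2-M(\Delta_0+\tfrac12\bar\rho\Delta_2)-M\zeta\Delta_1+O^*(\sigma^2\Sigma).$$

Formula (4.10) continues to hold, since $M$ is a constant multiple of $A$. By (4.3), $E(M^2\zeta)=n\kappa^2\tau+o(1)$. Also $E(Y\zeta')=E(M\zeta')+o(1)$. The equations (4.14) thus give

$$\Delta_0=O(\sigma^6)+o(\Sigma),\qquad n\kappa\Gamma\Delta_1=-\tfrac16\sigma^6n\kappa^2\tau+o(\Sigma).$$

Hence $\Sigma=O(\sigma^6)$. Since $\omega\to1$ and $\delta\sim\sigma^2$, formula (3.2) follows.

In all three cases,

$$\beta_0^*-\beta_0=\Delta_0-\tfrac12\omega\Delta_2+O(|\Delta_1|).\tag{4.15}$$

In Case I the right side is $\{1/4+o(1)\}\sigma^4$, by (3.3). This is (3.1).

#### 4.3.4. Groups of diverging size

Suppose that $n\to\infty$. Then $E(Y\zeta')=o(n)$, and (4.13) gives $g=O^*(\bar\rho\epsilon+qd)$. The second equation in (4.14), and $q\le n\kappa$, yield

$$qn^{-1/2}|\Delta_1|\le Cn^{-1}(\bar\rho\epsilon+qd).$$

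The first equation, together with $EQ(\Lambda)\ge q/C$, yields

$$q|\Delta_0|\le C(\bar\rho\epsilon+qn^{-1/2}|\Delta_1|+\delta qd).$$

It follows that $qd=O(\bar\rho\epsilon)$ and $qn^{-1/2}\Delta_1=O(\bar\rho\epsilon/n)$. In particular, $\psi$ has size $\bar\rho\epsilon$.

Write $\Lambda=A\Lambda_0$, where $\Lambda_0=n\kappa e^{U-\sigma^2/2}$ is independent of the predictors. Expanding (4.13) about $A=1$, and using $\delta=O(n^{-1})$, we get

$$g=-E\psi(\Lambda_0)-(A-1)E\dot\psi(\Lambda_0)+O^*(\bar\rho\epsilon/n).$$

By (4.2) and (4.3), $E\{\zeta(A-1)\}=\tau/n+O(n^{-3/2})$. So (4.14) implies

$$E\psi(\Lambda_0)=O(\bar\rho\epsilon/n),\qquad\Delta_1=-\frac{\tau\,E\dot\psi(\Lambda_0)}{n^2\kappa\Gamma}+o(\bar\rho\epsilon/n^2).\tag{4.16}$$

In Case II, we may replace $\Lambda_0$ by $n\kappa$ in both expectations, with error $o(\bar\rho\epsilon)$. At that point $\rho=\bar\rho$ and $Q=q$. Also $\sigma^2\bar\rho^2\omega^2=\bar\rho\epsilon$ and $\Delta_2\sim-\delta^2/2$. The first part of (4.16) gives

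$$\frac{q\Delta_0}{\bar\rho\epsilon}=\frac\omega4-\frac{2-3\bar\rho}{12}+o(1)=\frac1{12}+o(1).$$

Differentiating the three terms of $\psi$ in turn, we then obtain

$$\frac{12\,\dot\psi(n\kappa)}{\bar\rho\epsilon}=\{(2-3\bar\rho)(2-4\bar\rho)-3\bar\rho\omega\}+\omega-3\omega(1-3\bar\rho)+o(1)=2(1-3\bar\rho\omega)+o(1).$$

In Case III we have $\bar\rho\to1$, $q\asymp1$ and $\epsilon\asymp n^{-2}$. Up to a function of size $O(n^{-3})$,

$$\psi(x)=-\tfrac1{12}\epsilon\,(n\kappa/x)^2+q\Delta_0.$$

Moreover, $E\{(n\kappa/\Lambda_0)^2\}=e^{3\sigma^2}$. Thus in both cases

$$\Delta_0=\{\tfrac1{12}e^{3\sigma^2}+o(1)\}\bar\rho\delta^2,\qquad E\dot\psi(\Lambda_0)=\{\tfrac16(1-3\bar\rho\omega)e^{3\sigma^2}+o(1)\}\bar\rho\epsilon.$$

Since $\bar\rho\epsilon=n^2\kappa^2\omega\delta^3$, formula (3.2) follows from (4.16). Formula (3.1) follows from (4.15) and (3.3), using $\bar\rho+3\omega=1+2\omega$ in Case II and $\omega\to0$ in Case III.

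### 4.4. Proof of Theorem 3

Let $\hat\theta$ be the estimator in the coordinates of Section 4.2.3. A hat on any other quantity denotes its value at the estimator, and $\hat v=\hat\sigma^2+(n\kappa)^{-1}$. We write $\operatorname{Av}$ for an average over the $m$ groups.

#### 4.4.1. Consistency

We show that, for each $\nu>0$, the estimator lies in $\mathcal N_\nu$ with probability tending to one.

In Case I we have $v\asymp1$, so ordinary consistency suffices. The function $f$ and its gradient are $O^*(1)$ on $\Theta$. Therefore $m^{-1}\underline\ell$ converges uniformly in probability to its expectation under the parameter $(\beta_0,\beta_1,0)$.

Now $\underline\ell\le\ell$, with equality when $s=0$. By the Kullback–Leibler inequality, a maximizer of the limit must give $Y_{ij}$ the same conditional law as does $(\beta_0,\beta_1,0)$. Equality of the conditional mean and variance forces $s=0$. Nondegeneracy of $X$ then forces $(b_0,b)=(\beta_0,\beta_1)$. The limit is continuous and has a unique maximizer on the compact set $\Theta$, and consistency follows.

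Now let $n\to\infty$, and work in the original coordinates $(b_0,b,s)$. Since $\Theta$ is a box, for each coordinate

$$(\text{estimate}-\text{true value})\times(\text{partial derivative of }\underline\ell\text{ at the estimator})\ge0.\tag{4.17}$$

If $\hat\sigma^2<C_1$, then (2.2) gives $\operatorname{Av}\hat R^2\le\operatorname{Av}\hat Q$. On the face $s=C_1$, formula (4.4) gives $R=O^*(1)$. In either event,

$$\operatorname{Av}\hat R^2=O_p(1/\hat v),\tag{4.18}$$

which is $O_p(n)$. At the estimator, the derivative of $\underline\ell/(mn)$ with respect to $b$ is therefore

$$n^{-1}\operatorname{Av}\Big[\sum_jX_jY_j-\hat w\{\gamma(\hat\beta_1)+\zeta(\hat\beta_1)\}\Big]=\kappa\{\gamma(\beta_1)-\gamma(\hat\beta_1)\}+o_p(1).$$

As $\gamma$ is strictly increasing, (4.17) shows that $\hat\beta_1\to\beta_1$ in probability.

The moment bounds and the limit law of $\xi$ give

$$\operatorname{Av}\xi=o_p(v^{1/2}),\qquad\operatorname{Av}|\xi|=\{(2/\pi)^{1/2}+o_p(1)\}v^{1/2},\qquad\operatorname{Av}\xi^2=\{1+o_p(1)\}v.$$

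By (4.4), (4.18) and the Cauchy–Schwarz inequality,

$$\operatorname{Av}|\xi-\hat c|=O_p(\hat v^{1/2})+o_p(v^{1/2}).$$

The left side is at least $|\hat c|-|\operatorname{Av}\xi|$, and also at least $\operatorname{Av}|\xi|-|\hat c|$. Hence $v+\hat c^2=O_p(\hat v)$. For large $C$, then, the estimator lies in $\Theta_C$ with probability as close to one as we please. Applying (4.5), we obtain

$$\hat v\operatorname{Av}\hat R=-\hat c+o_p(\hat v^{1/2}),\qquad\hat v^2\operatorname{Av}(\hat R^2-\hat Q)=v+\hat c^2-\hat v+o_p(\hat v).\tag{4.19}$$

Since $\hat c=\hat\beta_0-\beta_0+o_p(1)$, the first relation in (4.19) and (4.17) show that $\hat\beta_0\to\beta_0$ in probability. With probability tending to one, $\hat\beta_0$ is thus interior and $\operatorname{Av}\hat R=0$. So $\hat c=o_p(\hat v^{1/2})$.

The second relation in (4.19) and (4.17) now give

$$(\hat v-v)\{v-\hat v+o_p(\hat v)\}\ge0.$$

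Therefore $\hat\sigma^2-\sigma^2=\hat v-v=o_p(v)$. Finally,

$$\hat\eta-\eta^0=\hat c+\tfrac12\omega(\hat\sigma^2-\sigma^2)=o_p(v^{1/2}),$$

as required.

#### 4.4.2. Limiting distribution

The argument is of the usual kind for a parameter near a boundary; compare Self and Liang (1987). Choose $\nu=\nu_m\to0$ so slowly that $\hat\theta$ and $\theta^*$ lie in $\mathcal N_\nu$ with probability tending to one. By Lemma 2 and Chebyshev's inequality, $\operatorname{Av}H=-I+o_p(1)$ uniformly on $\mathcal N_\nu$.

The vector $Z(\theta^*)$ has mean zero and equals $Z(\theta^0)+O^*(\epsilon)$. Lemma 2 and Lyapunov's theorem therefore show that

$$\bar Z\equiv m^{1/2}\operatorname{Av}Z(\theta^*)\to N(0,I)$$

in distribution. Put $h=m^{1/2}J^{-1}(\hat\theta-\theta^*)$. Then

$$m^{1/2}\operatorname{Av}Z(\hat\theta)=\bar Z-\{I+o_p(1)\}h.\tag{4.20}$$

With probability tending to one, the first two components on the left vanish, and the third is nonpositive and vanishes unless $\hat\sigma^2=0$. The inner product of (4.20) with $h$ is then nonnegative, so $h=O_p(1)$.

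We may thus write the right side of (4.20) as $(N_0,N_1,N_2)^{\mathrm T}-h$, where $(N_0,N_1,N_2)^{\mathrm T}=\bar Z+o_p(1)$. The first two components of $h$ equal $N_0$ and $N_1$. The third is at least $N_2$, with equality unless $\hat\sigma^2=0$. This gives the formulae for $\hat\beta_1$ and $\hat\sigma^2$. Lastly,

$$\hat\beta_0-\beta_0^*=\hat\eta-\eta^*-\gamma(\beta_1)(\hat\beta_1-\beta_1^*)-\tfrac12\omega(\hat\sigma^2-s^*)+o_p\{(mn)^{-1/2}\}.$$

The remainder can be absorbed into $N_0$, because $n^{-1}\le\kappa v$.

### 4.5. Proof of Theorem 4 and the Corollary

It suffices to prove the upper bounds along subsequences on which $\min(\sigma^2,n^{-1})$ converges. If the limit is positive, the three rates are bounded away from zero, and the bounds hold because $\Theta$ is compact. If the limit is zero, they follow from Theorems 2 and 3, since $\varsigma_0\asymp(v/m)^{1/2}$ and $\omega\asymp(1+n\sigma^2)^{-1}$.

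Now assume (A4). For $\sigma>0$, the coefficients of $\delta^2$ in (3.1) and (3.3) are bounded away from zero. So is the coefficient of $\omega\delta^3$ in (3.2) when $\beta_1\neq0$. Fix one of the three parameters, and pass to a subsequence on which the ratio of its bias to the corresponding $\varsigma_k$ converges in $[-\infty,\infty]$.

If the limit is infinite, the estimation error divided by the bias tends to one in probability. If it is finite, Theorem 3 shows that the error divided by $\varsigma_k$ has a nondegenerate limit law along a further subsequence. In neither event is the error $o_p$ of the stated rate.

Under the conditions of the Corollary,

$$s^*/\varsigma_2\asymp m^{1/2}\min(1,n\sigma^2)\to\infty,$$

so the truncation in Theorem 3 is inactive with probability tending to one. As $\omega v=(n\kappa)^{-1}$, each estimator, centred at its starred value and divided by $\varsigma_k$, is asymptotically standard normal. The same is true with centring at the true value if and only if the bias is $o(\varsigma_k)$. By Theorem 2, the squared ratios of bias to $\varsigma_k$ have exact orders

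$$m\delta^4/v,\qquad mn\omega^2\delta^6,\qquad m\delta^4/v^2.$$

These are the orders of the three quantities in the Corollary.

## 5. Discussion

In the simple Poisson mixed model, large groups are one of two routes to accuracy for Gaussian variational approximation, the other being a small variance. Relative to the standard error, the bias is greatest between the two, where $n\sigma^2$ is of order one. Asymptotics at a fixed positive variance do not reveal this.

The slope is more accurate than the other parameters for a structural reason. The approximation leaves the multinomial part of the likelihood unchanged. It affects the slope only through the covariance between a group's total exposure and its weighted mean predictor, and that covariance is of order $n^{-1}$.

The results have limits. When $n$ is bounded and $\sigma^2$ stays away from zero, the bounds in Theorem 4 do not tend to zero, and we make no claim about the bias. The proofs also use equal group sizes, identically distributed predictors, a bounded variance, and the factorization that is special to a Poisson response with a random intercept. Theorem 1 makes no assumption about the design, so it may be a useful starting point for unequal group sizes and for predictors that are constant within groups.
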